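\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}

\title{Mixed Strategies with Resource Sharing: An Additive Approximation Scheme on Minor-Free Networks without Extra Resource}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a security game with resource sharing, a defender divides a budget among the nodes of a network. A node is defended when its own resource, together with what its neighbors share, reaches its threshold. Bai et al.\ showed that the fractional relaxation can be far from the optimal mixed strategy in this model, and asked for tighter lower bounds.

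We answer their question on planar networks and on all networks that exclude a fixed minor. For every fixed $\epsilon>0$, we compute in polynomial time a mixed strategy and a lower bound on the optimal loss. The loss of the strategy exceeds the bound by at most $\epsilon$ times the largest node value. Thresholds and sharing weights are arbitrary, and no extra resource is used. The result follows from an approximation scheme for the maximum feasible subsystem problem on minor-free linear systems over the reals, with a constant number of mandatory global constraints.

Unless $\mathsf P=\mathsf{NP}$, the scheme cannot be made fully polynomial even on trees, its additive error cannot be replaced by any constant factor on planar networks, and it does not extend to all networks.
\end{abstract}

\section{Introduction}

Stackelberg security games describe a defender who commits to a random allocation of limited resources, and an attacker who observes the distribution and picks a target. If all targets need the same amount of resource and are protected separately, it suffices to optimize the probability that each target is covered. These probabilities can then be turned into a mixed strategy~\cite{KCP}.

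Bai, Lin, Yang, Wu, Li and Jia~\cite{Bai} considered targets with different defending requirements. Let $\opt_m(R)$ be the loss of the best mixed strategy with budget $R$, and let $\opt_f(R)$ be the value of the relaxation in which a target can be partly defended. For isolated targets they proved
\[
\opt_f(R)\le \opt_m(R)\le \opt_f(R-\theta_{\max}),
\]
where $\theta_{\max}$ is the largest requirement. They also showed that the upper bound fails when neighbors share resource. They therefore could not tell how far from optimal their \textsf{Patching} algorithm is under sharing, and they named tighter lower bounds as their main open problem.

A natural approach on sparse networks is to round the allocations to a grid and use dynamic programming. Rounding costs a little extra resource, and in this game a little extra resource can decide the whole outcome.

\begin{example}\label{ex:star}
Take a star in which all values, thresholds and sharing weights are $1$. One unit at the center defends every node, so $\opt_m(1)=0$. With budget $0.99$ no node can be defended, so $\opt_m(0.99)=1$, while $\opt_f(0.99)=0.01$.
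\end{example}

Thus neither the fractional optimum nor the optimum for a nearby budget determines what the defender can achieve. We study the following question.

\smallskip
\emph{On which networks can a near-optimal mixed strategy be computed, together with a matching lower bound, using only the given budget?}

\subsection{Our Contributions}

Let $\amax$ be the largest value of a node, which is the loss when nothing is defended.

\paragraph{An Approximation Scheme.}
Fix a graph $H$ and $\epsilon>0$. On $H$-minor-free networks with $n$ nodes, we compute in polynomial time a mixed strategy with budget $R$ and a lower bound on $\opt_m(R)$ that is within $\epsilon\amax$ of the strategy's loss. The strategy uses $O(\epsilon^{-2}\log n)$ pure strategies. With polynomial support, we can also implement any achievable vector of coverage probabilities up to a factor $1-\epsilon$ (Theorem~\ref{thm:game}). There is no assumption on the degrees, the ratios between thresholds, or the size of the budget. To our knowledge, no such scheme was known even for trees.

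\paragraph{Maximum Feasible Subsystems.}
The defender's best response satisfies a maximum-weight set of linear inequalities subject to the budget. We approximate this problem within $1-\epsilon$ for every linear system whose row-variable incidence graph excludes a fixed minor, with a constant number of additional mandatory constraints (Theorem~\ref{thm:system}). The variables are real, coefficients may have either sign, and rows may be arbitrarily long. Every row we count is satisfied exactly.

The algorithm does not discretize the variables. Its dynamic program stores polynomially many \emph{affine maps}, which together give a near-optimal partial solution for every real boundary condition.

\paragraph{Hardness.}
Assume $\mathsf P\ne\mathsf{NP}$. Then the running time cannot be polynomial in $1/\epsilon$, even on trees of depth two. No constant-factor approximation of $\opt_m$ exists on planar networks, and no additive scheme exists on general networks (Theorem~\ref{thm:hard}). Hence a minor-closed class admits an additive scheme if and only if it is not the class of all graphs.

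\smallskip
The exponent of our running time depends on $H$ and $\epsilon$ and is very large. The results concern approximability, and we report no experiments. Section~\ref{sec:prelim} gives the model, Section~\ref{sec:br} computes best responses, Section~\ref{sec:mixed} builds mixed strategies, and Section~\ref{sec:hard} proves the hardness results.

\subsection{Other Related Works}

The sharing model is due to Li, Tran-Thanh and Wu~\cite{LTW}, who compute optimal pure strategies for it in polynomial time. Xu~\cite{Xu} relates security games to their best-response problems in general. Gan et al.~\cite{Gan} give an approximation scheme for zero-sum games in which each resource protects a disk in the plane. There, one resource suffices to protect a target, so partial contributions do not have to be added up.

Maximum feasible subsystem is hard to approximate in general~\cite{AK}. On planar and minor-free instances, Baker's method~\cite{Baker} and its extensions~\cite{KM,Dvorak} give schemes for many problems over finite domains. For continuous variables and bounded treewidth, Bienstock and Mu\~noz~\cite{BM} give a scheme that allows small constraint violations. Example~\ref{ex:star} shows why we cannot allow them.

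Our proof borrows several ideas. We use Dvo\v{r}\'ak's Baker game~\cite{Dvorak} to reach bounded treedepth, in the spirit of fractional fragility~\cite{DS}. Guessing the heavy parts and discarding the few fractional parts of an LP solution is the method of Frieze and Clarke~\cite{FC} for multidimensional knapsack, and is related to the Shapley--Folkman lemma~\cite{Starr}. Affine solution maps are standard in parametric linear programming. Enumeration through a hyperplane arrangement is standard for Minkowski sums in fixed dimension~\cite{GS}. The new step is to carry out the knapsack argument for all real boundary conditions at once, in a form that can be applied recursively.

\section{Preliminaries}\label{sec:prelim}

We follow the model of~\cite{Bai}. The network is a graph $G(V,E)$ with $n\ge2$ nodes. Node $u$ has a threshold $\theta_u>0$ and a value $\alpha_u>0$, and edge $(u,v)$ has a weight $w_{uv}\in[0,1]$. All input numbers are rational and written in binary. Connectivity plays no role, since components can be joined by edges of weight $0$.

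\begin{definition}[Pure Strategy]
A pure strategy is a vector $\br\in\mathbb R_{\ge0}^V$ with $\sum_u r_u\le R$. The defending power of $u$ is $\pi_u(\br)=r_u+\sum_{v\in N(u)}w_{uv}r_v$. Its defending status $x_u(\br)$ is $1$ if $\pi_u(\br)\ge\theta_u$, and $0$ otherwise.
\end{definition}

\begin{definition}[Mixed Strategy]
A mixed strategy $(D,\bp)$ is a distribution $\bp$ on a finite set $D$ of pure strategies. We write $\Omega_m(R)$ for the set of these. Let $x_u(D,\bp)$ be the probability that $u$ is defended. The defending result is
\[
L_m(D,\bp)=\max_{u\in V}\ \alpha_u\,(1-x_u(D,\bp)),
\]
and $\opt_m(R)$ is its minimum over $\Omega_m(R)$.
\end{definition}

\begin{definition}[System]
A system has real variables $\xi_j$, each with a lower and an upper bound, and rows of the form $\sum_jA_{ij}\xi_j\ge b_i$ or $\sum_jA_{ij}\xi_j=b_i$. Each row is either \emph{hard}, or \emph{soft} with a weight $y_i\ge0$. A point is \emph{admissible} if it satisfies the bounds and the hard rows. Its \emph{gain} is the total weight of the soft rows it satisfies. Variables and rows are called \emph{items}.
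\end{definition}

We scale the weights to be integers. We also assume that the bounds are finite. This loses nothing, because every feasible rational system has a solution of polynomial encoding length~\cite[Chapter 10]{Schrijver}.

\begin{definition}[Local System]
A system is $q$-local on $G$ if it has at most $q$ hard rows, and its other items are placed on nodes of $G$, at most $q$ per node, so that a soft row at $u$ involves only variables at $u$ and its neighbors. Hard rows may involve all variables.
\end{definition}

\begin{definition}[Elimination Tree]
An elimination tree of a system is a rooted tree on its items such that, whenever $A_{ij}\neq0$, one of row $i$ and variable $j$ is an ancestor of the other. Its height is the largest number of items on a root-to-leaf path.
\end{definition}

We use three known facts.

\begin{fact}[{\cite[Theorem 8.4]{Schrijver}}]\label{fact:face}
Every nonempty polyhedron contains an affine subspace obtained by turning some of its constraints, with linearly independent coefficient vectors, into equations and dropping the others.
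\end{fact}

\begin{fact}[\cite{EOS}]\label{fact:signs}
For fixed $\Delta$, any $N$ rational affine functions on $\mathbb R^\Delta$ attain $O(N^\Delta)$ sign patterns in $\{-,0,+\}^N$. These patterns can be listed in polynomial time.
\end{fact}

A \emph{layering} maps the nodes of a graph to integers so that adjacent nodes differ by at most one. The \emph{Baker game} with parameters $\rho_1\le\rho_2\le\cdots$ is played on a graph. In round $i$, the first player either deletes a node or names a layering of the current graph. In the latter case the second player picks an interval of at most $\rho_i$ consecutive layers, and the game continues on the subgraph they induce.

\begin{fact}[Dvo\v{r}\'ak~\cite{Dvorak}]\label{fact:baker}
Fix a graph $H$ and a computable nondecreasing sequence of positive integers $\rho_i$. There are a constant $t$ and a polynomial-time strategy with which the first player empties every $H$-minor-free graph within $t$ rounds.
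\end{fact}

\section{Computation of Best Responses}\label{sec:br}

\begin{theorem}\label{thm:system}
Fix a graph $H$, an integer $q$ and $\epsilon\in(0,1)$. Given an $H$-minor-free graph $G$ and a $q$-local system on $G$ that has an admissible point, we can compute in polynomial time an admissible point whose gain is at least $1-\epsilon$ times the maximum.
\end{theorem}

The theorem follows from two lemmas. The first makes the system shallow by giving up soft rows. It keeps every variable, because any variable may be needed to satisfy a long row exactly. The second lemma solves shallow systems.

\begin{lemma}\label{lem:shallow}
Fix $H,q,\epsilon$. There are constants $M$ and $d$ for which the following holds. Given a $q$-local system on an $H$-minor-free graph, we can compute in polynomial time sets $X_1,\dots,X_M$ of soft rows such that each row lies in at most $\epsilon M$ of them. For each $j$ we also obtain an elimination tree of height at most $d$ for the system without $X_j$, after adding the trivial hard row $0\ge0$.
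\end{lemma}

\begin{lemma}\label{lem:core}
Fix $d$ and $\epsilon\in(0,1)$. Given a system that has an admissible point, and an elimination tree of height at most $d$, we can compute in polynomial time an admissible point whose gain is at least $1-\epsilon$ times the maximum.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:system}]
Apply both lemmas with $\epsilon/2$. By averaging, some $X_j$ contains at most an $\epsilon/2$ fraction of the weight satisfied by an optimal point. Deleting soft rows does not change admissibility. So the best of the $M$ points returned by Lemma~\ref{lem:core} has at least $(1-\epsilon/2)^2\ge1-\epsilon$ times the maximum gain.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shallow}}

Let $\rho_i=2^{i+1}\lceil1/\epsilon\rceil$, and take $t$ and the strategy from Fact~\ref{fact:baker}. Choose independent uniform offsets $o_i\in\{0,\dots,\rho_i-1\}$ for $i\le t$. We build a forest recursively, starting from $U=V$ in round $1$. At a nonempty position $G[U]$ in round $i$, there are two cases.
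\begin{itemize}
\item The strategy deletes a node $v$. We arrange the items at $v$ that have not been given up in a path. Below this path we attach the forest built for $U\setminus\{v\}$.
\item The strategy names a layering. We split the integers into intervals of length $\rho_i$ with offset $o_i$. We give up every soft row whose node lies in the first or last layer of its interval. We then recurse on each nonempty interval and take the disjoint union of the forests.
\end{itemize}
Each branch of the recursion is a play of the game, so the forest has height at most $qt$. We put the hard rows on a path above it, which gives a tree of height at most $d=qt+q+1$.

Consider a soft row at $u$ that is never given up, and one of its variables at $v$. While neither node has been deleted, they stay in the same part: $u$ is never in a boundary layer, and $v$ is equal or adjacent to $u$. When the first of them is deleted, its items are placed on a path above all other items of that part. Hence the tree is an elimination tree.

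In round $i$ a node belongs to at most one position, and that position is determined by $o_1,\dots,o_{i-1}$. So a row is given up with probability at most $\sum_i2/\rho_i\le\epsilon$. Listing all $M=\prod_{i\le t}\rho_i$ choices of offsets gives the sets $X_j$. Each choice leads to at most $n$ positions per round, so the time is polynomial. \qed

\subsection{Proof of Lemma~\ref{lem:core}}

\paragraph{Notations.}
Each item $t$ defines two \emph{blocks}. The block $T_t$ is the subtree rooted at $t$, and its ancestors are the items strictly above $t$. The block $T_t^-=T_t\setminus\{t\}$ has $t$ as one more ancestor.

Let $B$ be a block, and let $\xi$ assign values to its variables. The block interacts with the rest of the system through two vectors:
\begin{itemize}
\item the values $a$ of its ancestor variables;
\item its contributions $C_B\xi=\big(\sum_{j\in B}A_{ij}\xi_j\big)_i$ to its ancestor rows $i$.
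\end{itemize}
These vectors have at most $d$ coordinates in total. Every row of $B$ can be evaluated from $(a,\xi)$.

For real vectors $a$ and $c$, we call $\xi$ a \emph{solution for $(a,c)$} if it satisfies the bounds and hard rows of $B$, and $C_B\xi=c$. The solutions for $(a,c)$ form a convex set. The gain of a solution is the weight of the soft rows of $B$ that it satisfies. The \emph{constraints of $B$} are its bounds, its hard and soft rows, and the equations $C_B\xi=c$.

\begin{definition}[Complete Family]
A \emph{rule} for $B$ with $k$ hidden parameters is a rational affine map $F(a,c,h)$, where $h\in\mathbb R^k$, that assigns values to the variables of $B$. A family of rules is \emph{$\gamma$-complete} if the following holds. For every $(a,c)$ and every solution for $(a,c)$ of gain $g$, there are a rule $F$ in the family and a vector $h$ such that $F(a,c,h)$ is a solution for $(a,c)$ of gain at least $\gamma g$. A family is \emph{plain} if its rules have no hidden parameters.
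\end{definition}

\subsubsection{Overview}

We compute plain complete families from the leaves to the root. A rule reproduces the contributions $c$ exactly, so replacing a partial solution by the output of a rule never disturbs an ancestor row. The difficulty is that an item may have many children, and we cannot try all combinations of their rules. We show that a common vector of prices determines the behavior of all but a constant number of children. The remaining children are described by hidden parameters, which we then remove.

\begin{lemma}[Removing Parameters]\label{lem:remove}
Fix $k$. A $\gamma$-complete family whose rules have at most $k$ hidden parameters can be turned into a plain $\gamma$-complete family in polynomial time.
\end{lemma}

\begin{proof}
Take a rule $F$ and substitute $\xi=F(a,c,h)$ into the constraints of the block. This gives linear constraints on $(a,c,h)$. Consider any set $S$ of them whose coefficient vectors with respect to $h$ are linearly independent, so that $|S|\le k$. Let $h_S(a,c)$ be the vector of least Euclidean norm that makes all constraints in $S$ tight. It is a rational affine function of $(a,c)$. We output the rules $F(a,c,h_S(a,c))$ for all $F$ and $S$.

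Suppose $F(a,c,h^*)$ is a solution for $(a,c)$. Let $P$ be the set of $h$ for which $F(a,c,h)$ satisfies every constraint that $F(a,c,h^*)$ satisfies. This is a nonempty polyhedron, so by Fact~\ref{fact:face} it contains $h_S(a,c)$ for some $S$. The corresponding plain rule gives a solution for $(a,c)$ with at least the same gain.
\end{proof}

\begin{lemma}[Merging]\label{lem:merge}
Fix $d$ and a rational $\delta\in(0,1)$, and let $\delta\le\gamma\le1$. Suppose we are given a plain $\gamma$-complete family $\mathcal F_s$ for $T_s$, for every child $s$ of an item $t$. Then we can compute in polynomial time a $(\gamma-\delta)$-complete family for $T_t^-$ whose rules have $O(d^3/\delta)$ hidden parameters.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:merge}}

The blocks $T_s$ have the same ancestors as $T_t^-$. Write $C_s$ for $C_{T_s}$. A solution of $T_t^-$ for $(a,c)$ consists of solutions $\xi_s$ for $(a,c_s)$ with $\sum_sc_s=c$, and its gain is the sum of their gains. Let
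\[
\Delta=d(d+1),\qquad \kappa=\lceil4\Delta/\delta\rceil .
\]

\paragraph{Atoms.}
Take a child $s$ and a rule $F\in\mathcal F_s$, and substitute $F(a,c_s)$ into the constraints of $T_s$. Choose $\dim c_s$ of these constraints whose coefficient vectors with respect to $c_s$ are linearly independent. Making them tight determines $c_s$ as an affine function $\hat c(a)$. We call the affine map $Q(a)=F(a,\hat c(a))$ an \emph{atom} of $s$. There are polynomially many atoms in total. We give them distinct indices $\iota(Q)=1,2,\dots$

An atom is \emph{valid at $a$} if $(a,Q(a))$ satisfies the bounds and hard rows of $T_s$. Let $g_Q(a)$ be its gain and $c_Q(a)=C_sQ(a)$ its contribution. Atoms have the following property.

\begin{quote}
$(*)$ If $T_s$ has a solution for $(a,c_s)$ of gain $g_s$, then $c_s$ is a convex combination of vectors $c_Q(a)$, where each $Q$ is an atom of $s$ that is valid at $a$ and has $g_Q(a)\ge\gamma g_s$.
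\end{quote}

To prove it, choose $F\in\mathcal F_s$ such that $F(a,c_s)$ is a solution for $(a,c_s)$ of gain at least $\gamma g_s$. Let $P$ be the polyhedron of vectors $c'$ that satisfy every substituted constraint satisfied by $c_s$. Each $c'\in P$ equals $C_sF(a,c')$, and $F(a,c')$ obeys the bounds, so $P$ is bounded. Hence $c_s$ is a convex combination of vertices of $P$. Each vertex equals $\hat c(a)$ for one of the choices above. The corresponding atom is valid at $a$, has that vertex as its contribution, and has gain at least $\gamma g_s$.

\paragraph{Selections.}
Substitute each atom into the bounds and rows of its block. This gives polynomially many affine functions of $a$, whose sign pattern determines which atoms are valid and all the gains $g_Q(a)$. We list these patterns by Fact~\ref{fact:signs}. We also list all \emph{caps} $\beta\in\{0,1,2,4,\dots\}$ up to twice the total weight.

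Fix a pattern and a cap, and let $u_Q=\min\{g_Q(a),\beta\}$. Write $c_Q(a)=M_Q\bar a$, where $\bar a$ is $a$ with an extra coordinate $1$. The matrices $M_Q$ have a common shape, with at most $\Delta$ entries. For a real matrix $Z$ of this shape, define
\[
\mathrm{score}_Q(Z)=u_Q+\zeta^{\iota(Q)}+\langle M_Q,Z\rangle .
\]
A child is \emph{tied at $Z$} if two of its atoms have equal score. We choose the rational number $\zeta\in(0,\delta/4]$ so that
\begin{equation}\label{eq:ties}
\text{for every $Z$, at most $\Delta$ children are tied at $Z$.}
\end{equation}

Such a $\zeta$ can be found as follows. For any $\Delta+1$ pairs $(Q_i,Q_i')$ of distinct atoms, one pair from each of $\Delta+1$ different children, compute a nonzero rational vector $\nu$ with $\sum_i\nu_i(M_{Q_i}-M_{Q_i'})=0$. If all these pairs have equal scores at some $Z$, then
\[
\sum_i\nu_i\big(u_{Q_i}-u_{Q_i'}+\zeta^{\iota(Q_i)}-\zeta^{\iota(Q_i')}\big)=0 .
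\]
The indices are distinct and positive, so the left side is a nonzero polynomial in $\zeta$. There are polynomially many such polynomials, each of polynomial degree. Testing $\zeta=\delta/(4j)$ for $j=1,2,\dots$ therefore finds in polynomial time a value that is a root of none of them.

The \emph{selection at $Z$} gives each child its valid atom of highest score, with ties broken by index. A child with no valid atom receives the zero map. The selection depends only on the signs of the differences of scores, which are affine in $Z$. By Fact~\ref{fact:signs} we can list all selections, over all patterns, caps and matrices $Z$, in polynomial time.

\paragraph{The Family.}
We output one rule for each choice of a listed selection $(Q_s)_s$, a set $W$ of at most $\kappa+\Delta$ children, and a rule $F_s\in\mathcal F_s$ for each $s\in W$. The rule is
\begin{equation}\label{eq:rule}
\xi_s=F_s(a,h_s)\quad(s\in W),\qquad \xi_s=Q_s(a)\quad(s\notin W).
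\end{equation}
Its hidden parameters are the vectors $h_s$, which have at most $d(\kappa+\Delta)$ coordinates in total. The family has polynomial size.

\paragraph{Completeness.}
Fix a solution $(\xi_s)_s$ for $(a,c)$, with contributions $c_s$, gains $g_s$ and total gain $g$. If there are at most $\kappa$ children, we put all of them in $W$, set $h_s=c_s$, and use the completeness of each $\mathcal F_s$.

Otherwise, call $\kappa$ children of largest gain \emph{heavy} and the others \emph{light}. Let $\beta$ be the smallest cap that is at least $g_s$ for every light $s$. Light gains are integers and are at most $g/\kappa$, so $\beta\le2g/\kappa$. We use the numbers $u_Q$ and $\zeta$ defined for this cap and for the sign pattern of $a$.

Consider the following LP, which is needed only in the analysis. It has a variable $\mu_Q\ge0$ for each atom $Q$ of a light child that is valid at $a$.
\begin{align*}
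\text{maximize}\quad&\textstyle\sum_Q\mu_Q\,(u_Q+\zeta^{\iota(Q)})\\
\text{subject to}\quad&\textstyle\sum_{Q\text{ atom of }s}\mu_Q=1\qquad\text{for each light }s,\\
&\textstyle\sum_Q\mu_Q\,c_Q(a)=\sum_{s\text{ light}}c_s .
\end{align*}
Property $(*)$ gives a feasible point that uses, for each light $s$, only atoms with $u_Q\ge\min\{\gamma g_s,\beta\}=\gamma g_s$. At any feasible point the terms $\zeta^{\iota(Q)}$ contribute at most $2\zeta\le\delta/2$. Hence an optimal solution $\mu$ satisfies
\begin{equation}\label{eq:lp}
\sum_Q\mu_Qu_Q\ \ge\ \gamma\sum_{s\text{ light}}g_s-\frac\delta2 .
\end{equation}

By LP duality there is a price vector $\lambda$ such that $\mu_Q>0$ only if $Q$ maximizes $u_Q+\zeta^{\iota(Q)}+\lambda\cdot c_Q(a)$ among the valid atoms of its child. This expression is $\mathrm{score}_Q(Z)$ for $Z=\lambda\bar a^{\mathsf T}$. Take the selection at this $Z$. Let $W$ consist of the heavy children and the light children tied at $Z$. By~\eqref{eq:ties}, $|W|\le\kappa+\Delta$. There are three kinds of children.
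\begin{itemize}
\item If $s$ is heavy, set $h_s=c_s$. Choose $F_s$ so that $F_s(a,h_s)$ is a solution for $(a,c_s)$ of gain at least $\gamma g_s$.
\item If $s$ is light and not tied, then $\mu$ puts weight $1$ on the selected atom $Q_s$. This atom is valid at $a$ and has gain at least $u_{Q_s}$.
\item If $s$ is light and tied, set $h_s=\sum_{Q\text{ atom of }s}\mu_Qc_Q(a)$. The bounds and hard rows are linear, so $\sum_{Q\text{ atom of }s}\mu_QQ(a)$ is a solution for $(a,h_s)$. By completeness, some $F_s(a,h_s)$ is also a solution for $(a,h_s)$. We count its gain as zero.
\end{itemize}
By the last constraint of the LP, the contributions of all children add up to exactly $c$. So~\eqref{eq:rule} gives a solution for $(a,c)$.

If $g=0$, nothing more is needed. Otherwise $g\ge1$. Each tied child accounts for at most $\beta$ on the left side of~\eqref{eq:lp}, so the gain of our solution is at least
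\[
\gamma g-\frac\delta2-\Delta\beta\ \ge\ \gamma g-\frac{\delta g}2-\frac{2\Delta g}{\kappa}\ \ge\ (\gamma-\delta)\,g .
\]
This proves Lemma~\ref{lem:merge}. \qed

\subsubsection{The Complete Algorithm}

Fix a positive rational $\delta\le\epsilon/d$. We process each item $t$ after its children.
\begin{enumerate}
\item Compute a family for $T_t^-$ by Lemma~\ref{lem:merge}. If $t$ is a leaf, use the single empty rule, which is $1$-complete.
\item Extend each rule to $T_t$ with one more hidden parameter $\tau$. Let $(a,c)$ be the arguments for $T_t$.
\begin{itemize}
\item If $t$ is a variable, set $\xi_t=\tau$. Call the rule with ancestor values $(a,\tau)$ and contributions $(c_i-A_{it}\tau)_i$.
\item If $t$ is a row, call the rule with ancestor values $a$ and contributions $(c,\tau)$, where $\tau$ is the contribution to row $t$.
\end{itemize}
\item Make the family plain by Lemma~\ref{lem:remove}.
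\end{enumerate}
The whole tree has no ancestors, so each of its plain rules is a single point. We return the admissible one of largest gain.

\subsubsection{Analysis}

Step 2 preserves completeness. Indeed, given a solution of $T_t$, let $\tau$ be its value of $\xi_t$ if $t$ is a variable, and the contribution of $T_t^-$ to row $t$ if $t$ is a row. The family for $T_t^-$ supplies a solution with the same contributions. In particular, if $t$ is a row, its left side is unchanged, so it stays satisfied if it was satisfied before.

Step 3 also preserves completeness, and Step 1 loses $\delta$. By induction, a subtree of height $i$ receives a $(1-i\delta)$-complete family. The family at the root is therefore $(1-\epsilon)$-complete, which is the required guarantee.

\paragraph{Complexity.}
Each step enumerates polynomially many choices and performs rational linear algebra on the given rules. Its running time, and hence the encoding length of its output, is polynomial in the encoding length of the system and of the children's families. The exponent depends only on $d$ and $\delta$. There are at most $d$ levels, so the total time is polynomial. This proves Lemma~\ref{lem:core}. \qed

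\section{Small Support Mixed Strategies}\label{sec:mixed}

\begin{theorem}\label{thm:game}
Fix a graph $H$ and a rational $\epsilon\in(0,1)$. On $H$-minor-free networks, each of the following can be done in polynomial time.
\begin{enumerate}
\item[(a)] Compute $(D,\bp)\in\Omega_m(R)$ with $|D|\le\lceil16\epsilon^{-2}\ln n\rceil$, and a number $L_0$, such that
\[
L_0\le\opt_m(R)\le L_m(D,\bp)\le L_0+\epsilon\amax .
\]
\item[(b)] Given a rational vector $\mathbf f$ that is the defending status of some strategy in $\Omega_m(R)$, compute $(D,\bp)\in\Omega_m(R)$ with $x_u(D,\bp)\ge(1-\epsilon)f_u$ for all $u$.
\end{enumerate}
\end{theorem}

For weights $y_u\ge0$, consider the variables $r_u\in[0,R]$, the soft rows $\pi_u(\br)\ge\theta_u$, and the hard row $\sum_ur_u\le R$. This system is $2$-local on $G$. Theorem~\ref{thm:system} therefore finds a pure strategy that maximizes $\sum_uy_ux_u(\br)$ up to any fixed factor below $1$. We combine such strategies by multiplicative weights~\cite{FS}, and include the standard analysis for completeness.

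\begin{lemma}\label{lem:mw}
Let $\ell_u(\br)\in[0,1]$ for $u\in V$, let $\eta\in(0,1]$, and let $T=\lceil\eta^{-2}\ln n\rceil$. For $i=1,\dots,T$, let $\sigma^i$ be the distribution on $V$ proportional to $\prod_{j<i}(1+\eta\ell_u(\br^j))$, and let $\br^i$ be any pure strategy. Put $v=\max_i\sum_u\sigma^i_u\ell_u(\br^i)$. Then $\frac1T\sum_i\ell_u(\br^i)\le v+3\eta$ for every $u$.
\end{lemma}

\begin{proof}
The sum of the unnormalized weights starts at $n$ and grows by a factor at most $1+\eta v$ per round. Since $(1+\eta)^\ell\le1+\eta\ell$ for $\ell\in[0,1]$, we get $(1+\eta)^{\sum_i\ell_u(\br^i)}\le ne^{\eta vT}$. Take logarithms and use $\ln(1+\eta)\ge\eta/(1+\eta)$. The average is then at most $(1+\eta)(v+\eta)\le v+3\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
(a) Scale the values so that $\amax=1$. Use Lemma~\ref{lem:mw} with $\ell_u(\br)=\alpha_u(1-x_u(\br))$ and $\eta=\epsilon/4$. Compute $\br^i$ by Theorem~\ref{thm:system}, with weights $y_u=\sigma^i_u\alpha_u$ and accuracy $\eta$. These weights sum to at most $1$, so
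\[
\sum_u\sigma^i_u\ell_u(\br^i)\le\min_{\br}\sum_u\sigma^i_u\ell_u(\br)+\eta\le\opt_m(R)+\eta .
\]
The second inequality follows by averaging over an optimal mixed strategy. Thus $L_0=v-\eta$ is a lower bound on $\opt_m(R)$. The uniform distribution on $\br^1,\dots,\br^T$ has defending result at most $v+3\eta=L_0+\epsilon$.

(b) Use Lemma~\ref{lem:mw} with $\ell_u(\br)=\frac12\big(1+(1-\frac\epsilon2)f_u-x_u(\br)\big)$ and $\eta=\epsilon/(12n)$. Compute $\br^i$ with weights $\sigma^i_u$ and the fixed accuracy $\epsilon/2$. Since $\mathbf f$ is achievable, some pure strategy has gain at least $\sum_u\sigma^i_uf_u$, and hence $v\le\frac12$. The uniform distribution on the $\br^i$ then defends $u$ with probability at least $(1-\frac\epsilon2)f_u-\frac\epsilon{2n}$.

Play this distribution with probability $1-\epsilon/2$. Otherwise, put the whole budget on a uniformly random node. If $f_u>0$, then $\theta_u\le R$ because all edge weights are at most $1$. The second option therefore adds at least $\epsilon/(2n)$ to the status of $u$. The total is at least $(1-\epsilon/2)^2f_u\ge(1-\epsilon)f_u$.
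\end{proof}

\section{Hardness for Computing Mixed Strategies}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Unless $\mathsf P=\mathsf{NP}$, none of the following exists.
\begin{enumerate}
\item[(a)] An algorithm that approximates $\opt_m(R)$ within additive error $\epsilon\amax$ on trees of depth two, in time polynomial in the input length and $1/\epsilon$.
\item[(b)] A polynomial-time algorithm that approximates $\opt_m(R)$ within a constant factor on planar networks.
\item[(c)] A polynomial-time algorithm that approximates $\opt_m(R)$ within additive error $\epsilon_0\amax$ on all networks, where $\epsilon_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\subsection{Trees}

\begin{proof}[Proof of (a)]
Given positive integers $a_1,\dots,a_{2k}$ with sum $2A$, it is \textsf{NP}-complete to decide whether some $k$ of them sum to $A$~\cite{GJ}. Let $s_i=4A+a_i$, $s_i'=2A-a_i$ and $R=(4k+1)A$.

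Build a tree with root $z$ and a path $z,m_i,t_i$ for each $i$. The edge $(z,m_i)$ has weight $1-s_i'/s_i$, and the edge $(m_i,t_i)$ has weight $1$. The root has threshold $R-(2k-1)A$ and value $2(k+1)$. Leaf $t_i$ has threshold $s_i$ and value $1$. Node $m_i$ has threshold $1$ and value $1/2$.

Suppose a pure strategy defends $z$ and the leaves indexed by $S$. Then $r_{m_i}+r_{t_i}\ge s_i$ for $i\in S$, and so $\pi_z\le R-\sum_{i\in S}s_i'$. It follows that
\[
\sum_{i\in S}s_i\le(4k+1)A,\qquad\sum_{i\in S}s_i'\le(2k-1)A .
\]
Adding these gives $|S|\le k$, and equality forces $\sum_{i\in S}a_i=A$. Conversely, if $|S|=k$ and $\sum_{i\in S}a_i=A$, then putting $s_i$ on $m_i$ for $i\in S$ defends $z$ and those leaves.

In a yes-instance, mixing such a set equally with its complement gives $\opt_m\le1/2$. In a no-instance, consider a mixed strategy with defending result at most $1$. It leaves $z$ undefended with probability at most $1/(2k+2)$, so it defends at most $k-1+\frac{k+1}{2k+2}=k-\frac12$ leaves in expectation. Hence $\opt_m\ge\frac12+\frac1{4k}$. The gap equals $\amax/(8k(k+1))$, so an inverse-polynomial $\epsilon$ separates the two cases.
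\end{proof}

\subsection{Planar Networks}

\begin{proof}[Proof of (b)]
For every $k\ge2$, Guruswami and Lee~\cite{GL} show that it is \textsf{NP}-hard to distinguish the following two cases for a hypergraph with a probability measure on its vertices. In the first, the vertices split into $k$ classes that each meet every hyperedge. In the second, every vertex set of measure at least $1/2$ contains a hyperedge.

We first build a planar system with variables in $[0,1]$. Each vertex $v$ has a variable $\xi_v$ and a soft row $\xi_v\le0$. All other rows are hard. A \emph{wire} from $\xi$ to $\xi'$ is the row $\xi'\le\xi$. We grow a binary tree of wires from $\xi_v$, with a new leaf $\xi_{v,e}$ for each hyperedge $e\ni v$. For each $e$ we add the row $\sum_{v\in e}\xi_{v,e}\ge1$.

Draw the incidence graph with polynomially many crossings, each between two wires. Subdivide the wires so that each crossing has its own four new endpoints. As in the usual crossover for circuits~\cite{McColl}, replace crossing wires $a\to a'$ and $b\to b'$ by a new variable $s$ and the rows
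\[
2s\le a+b,\qquad a'+b\le2s,\qquad b'+a\le2s .
\]
These imply $a'\le a$ and $b'\le b$, and they allow equality in both. The endpoints appear in the cyclic order $a,b,a',b'$, and each new row joins $s$ to two consecutive endpoints. So the incidence graph is now planar, and each variable occurs in at most three rows. At every admissible point, $\{v:\xi_v>0\}$ meets all hyperedges. Conversely, the indicator vector of any set meeting all hyperedges extends to an admissible point.

We now turn the system into a network in which all thresholds are $1$. Replace each variable $\xi$ by a path $\xi^+,\xi^0,\xi^-$ with edge weights $1$. Each row can be written as a sum of literals $\xi$ or $1-\xi$, with coefficients in $\{\frac12,1\}$, that must be at least $1$. Make the row a node, and join it to $\xi^+$ for a literal $\xi$ and to $\xi^-$ for a literal $1-\xi$, with the coefficient as weight. Among at most three edges around a variable, the positive ones are consecutive, so the network is planar.

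Let $R$ be the number of variables. The nodes $\xi^0$ and the hard rows are \emph{critical} and have value $2n$. The soft rows have value $1$, and the nodes $\xi^\pm$ have value $1/k$.

An admissible point gives the strategy $r_{\xi^+}=\xi$, $r_{\xi^-}=1-\xi$, which defends all critical nodes and all satisfied soft rows. In the first case, choosing one of the $k$ classes uniformly therefore gives $\opt_m\le1/k$.

Conversely, a strategy that defends all critical nodes spends exactly one unit on each path and nothing elsewhere. Setting $\xi=r_{\xi^+}$ then satisfies every defended row, because $r_{\xi^-}\le1-\xi$. In the second case, such a strategy leaves soft rows of measure at least $1/2$ undefended. A mixed strategy with defending result at most $1$ defends all critical nodes with probability at least $1/2$. Hence $\opt_m\ge1/4$. The ratio $k/4$ exceeds any given constant for large $k$.
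\end{proof}

\subsection{General Networks}

\begin{proof}[Proof of (c)]
Let $\Gamma$ be a graph on $n$ nodes. Take its complement as the network, with all weights $\frac12$, all values $1$, all thresholds $\frac12+\frac1{2n}$, and $R=1$. Then
\[
\pi_u(\br)=\frac12\Big(\sum_vr_v+r_u-\sum_{v\in N_\Gamma(u)}r_v\Big).
\]
A defended node has more resource than each of its neighbors in $\Gamma$, so the defended nodes are independent in $\Gamma$. Conversely, spreading the budget evenly over an independent set defends it.

For some $\psi>0$, it is \textsf{NP}-hard to distinguish $3$-colorable $5$-regular graphs $\Gamma_0$ from those in which every $3$-coloring leaves at least a $\psi$ fraction of the edges monochromatic~\cite{FHKS}. Let $\Gamma$ be the Cartesian product of $\Gamma_0$ with a triangle. In the first case $\Gamma$ is $3$-colorable, so $\opt_m\le2/3$. In the second case, an independent set of $\Gamma$ is a proper partial $3$-coloring of $\Gamma_0$, and it must omit at least a $\psi/2$ fraction of the vertices of $\Gamma_0$. Hence $\opt_m\ge2/3+\psi/6$, and any $\epsilon_0<\psi/12$ suffices.
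\end{proof}

\section{Conclusion and Future Works}

On networks that exclude a fixed minor, the optimal defending result with resource sharing can be approximated in polynomial time within $\epsilon\amax$, from both sides and without extra resource. Unless $\mathsf P=\mathsf{NP}$, these are exactly the minor-closed classes with such a scheme. Two questions remain open. The first is whether the game admits a scheme with running time $f(H,\epsilon)$ times a fixed polynomial. The second is whether a multiplicative $(1+\epsilon)$-approximation is possible on trees.

\end{document}
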